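# DP-HUB: OPTIMAL COUPLED CLIPPING IN DIFFERENTIALLY PRIVATE OPTIMIZATION VIA ONLINE MAJORIZING MEASURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coupled clipping reduces the noise in differentially private (DP) optimization by clipping differences of per-sample gradients at nearby points. Existing methods pair each iterate with an anchor, with its predecessor, or with its parent in a binary tree. We ask which gradients should be coupled, and answer up to a universal constant. The answer is a majorizing-measure functional $\mathcal M(X)$ of the set $X$ of visited points. We propose DP-Hub, a private gradient oracle that chooses its anchors online and spends a privacy budget of order $\mathcal M(X)^2$ at a given noise level. On every trajectory, this is within a constant factor of the best anchor tree and budget allocation chosen in hindsight. Conversely, every finite set can be ordered so that every online scheme that clips linear combinations of gradients without bias needs a budget of this order. Finally, for $T$ points in high dimension, no unbiased mechanism improves the error by more than $O(\sqrt{\log T})$, even if it knows the points in advance. This factor is attained.

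## 1 INTRODUCTION

**Background:** DP-SGD (Abadi et al., 2016) privatizes each gradient separately, so its error per gradient grows as $\sqrt T$ over $T$ iterations. For smooth losses, gradients at nearby points are close, and their difference can be released with little noise. DP-C4 (Anonymous) builds a framework on this idea. It splits the gradient into sub-estimators, clips and perturbs each one, and divides the privacy budget among them. It then studies one split, into an anchor gradient and a difference from that anchor.

Three lines of work bear on the choice of split. (1) Other patterns have been tuned to particular optimizers: chains with periodic restarts (Arora et al., 2023; Murata & Suzuki, 2023), restarts triggered by drift (Ganesh et al., 2023), and binary trees (Asi et al., 2021; Arora et al., 2023). (2) General online methods lose logarithmic factors. Online factorization mechanisms are polylogarithmically competitive (Nikolov et al., 2026; see Nikolov & Tang, 2026, for adaptive queries). Online buy-at-bulk network design is logarithmically competitive (Gupta et al., 2017), and a logarithm is necessary already for Steiner trees (Imase & Waxman, 1991). (3) Majorizing measures (Fernique, 1975; Talagrand, 1990) organize chaining on a known set. The Sobolev inequality of Bednorz (2006) can be read as an offline coupling scheme, and Borst et al. (2021) compute near-optimal offline chaining trees for Gaussian processes. For the second-moment condition relevant here, majorizing measures are sufficient for boundedness but not in general necessary (Talagrand, 1990). This leaves the following question:

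*Which gradients should be clipped together, and can the best choice be made without knowing where the optimizer will go?*

**Our Contributions:** We answer both parts up to constants that depend on neither the dimension nor the number of iterations. To our knowledge, no such guarantee was known.

- **DP-Hub Algorithm:** We give an oracle that any optimizer may query adaptively. It has no epoch length or refresh probability, and it measures $O(\log t)$ gradient differences in round $t$ (Theorems 1 and 2).
- **Constant Competitive Ratio:** On every trajectory and at every time, DP-Hub matches the best tree of anchors in hindsight (Theorem 3). This covers all the patterns in (1).
- **A Majorizing Measure Theorem:** For every finite set, $\mathcal M(X)$ is the optimal price of online coupled clipping under the worst arrival order (Theorem 4).
- **Comparison with All Unbiased Mechanisms:** The remaining gap is at most $O(\sqrt{\log T})$, and no online clipping scheme reduces it in the worst case (Theorem 5).

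## 2 PRELIMINARIES

### 2.1 Problem Setup and Assumptions

**Problem Setup:** A dataset consists of differentiable losses $f_1,\dots,f_n$ on $\mathbb R^d$, with average $f$. In round $t$, an optimizer submits $x_t$ and receives an estimate $\tilde g_t$ of $\nabla f(x_t)$. All gradients are full-batch. We write $X_t=\{x_1,\dots,x_t\}$ and $X=X_T$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

**Definition 1** (zCDP; Bun & Steinke, 2016). A mechanism is $\rho$-zCDP if, for every $\alpha>1$, its output laws on datasets differing in one loss have Rényi divergence of order $\alpha$ at most $\alpha\rho$. This implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

Privacy must hold for all losses. Accuracy is required under the following assumption.

**Assumption 2.1.** Each $f_i$ is $G$-Lipschitz and has an $L$-Lipschitz gradient.

Adjoin a ground point $o$ with $\nabla f_i(o):=0$, and define the metric
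$$\Delta(x,y)=\min\{2G,\,L\|x-y\|\},\qquad \Delta(x,o)=G .$$
Under Assumption 2.1, each $\nabla f_i$ is 1-Lipschitz for $\Delta$. Below, $B(x,r)$ is the closed $\Delta$-ball. A set is *$r$-separated* if its pairwise distances exceed $r$.

### 2.2 Coupled Clipping Schemes

Let $\mathrm{clip}(v,C)$ be the projection of $v$ onto the Euclidean ball of radius $C$. For $a\in\mathbb R^T$, let $\|a\|_*$ be the maximum of $\sum_s a_sh(x_s)$ over 1-Lipschitz real functions $h$ on $\{x_s:a_s\ne0\}\cup\{o\}$ with $h(o)=0$. In particular, $\|e_s-e_t\|_*=\Delta(x_s,x_t)$ and $\|e_t\|_*=G$.

**Definition 2** (Scheme). A scheme for distinct points $x_1,\dots,x_T$ consists of finitely many measurements with independent noise, and of linear estimates:
$$y_\ell=\frac1n\sum_{i=1}^n\mathrm{clip}\Big(\sum_s a_{\ell s}\nabla f_i(x_s),\,C_\ell\Big)+\mathcal N(0,\sigma_\ell^2I),\qquad \tilde g_t=\sum_\ell\theta_{t\ell}\,y_\ell .$$
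We require $a_\ell\neq0$, $\sum_\ell\theta_{t\ell}a_\ell=e_t$ and $C_\ell\ge\|a_\ell\|_*$.

- The scheme is *online* if $\tilde g_t$ uses only measurements supported on $X_t$.
- A *tree scheme* measures differences along the edges of a tree rooted at $o$, and $\tilde g_t$ sums them along the path from $x_t$. We allow the tree to repeat points and to use extra points of $\mathbb R^d$. It need not be online.

The *cost*, *variance* and *price* of a scheme are
$$\mathsf C=\sum_\ell C_\ell^2/\sigma_\ell^2,\qquad \mathsf V=\max_t\sum_\ell\theta_{t\ell}^2\sigma_\ell^2,\qquad \text{price}=\sqrt{\mathsf C\mathsf V}.$$

A scheme is $\rho$-zCDP with $\rho=2\mathsf C/n^2$. This value is exact: take a loss whose gradients saturate every clip, and replace it by its negative. At budget $\rho$, the largest root-mean-square error is therefore
$$\text{price}\cdot\sqrt{2d/\rho}\,/\,n. \tag{1}$$

Our thresholds depend only on the query points, like the coupled threshold of the variant DP-C4$^+$. DP-C4 also uses thresholds computed from unperturbed gradients. These make the noise scale depend on the data, which the usual Gaussian analysis does not cover, and we do not use them.

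## 3 METHOD: DP-HUB

### 3.1 High-Level Idea

We first justify the thresholds in Definition 2. Proofs for this subsection are in Appendix A.

**Lemma 1** (Bias-Free Thresholds). *If $C_\ell\ge\|a_\ell\|_*$, the clip in $y_\ell$ is inactive under Assumption 2.1. If $X$ lies in a hyperplane, as it does whenever $d\ge T$, no smaller threshold has this property.*

Suppose that queries of total weight $\mu$ rely on an edge of length $r$. Giving it variance $v$ costs $r^2/v$ and adds $\mu v$ to their weighted error, so the best choice is $v=r/\sqrt\mu$. The queries that can share an edge of length $r$ near $x$ are roughly those in $B(x,r)$. This suggests the functional
$$\Phi(\lambda)=\sum_{x\in \operatorname{supp}\lambda}\lambda(x)\int_0^G\frac{dr}{\sqrt{\lambda(B(x,r))}},\qquad \mathcal M(X)=\sup_{\lambda(X)=1}\Phi(\lambda), \tag{2}$$
where $\lambda$ ranges over measures on $X$. This is the averaged Fernique–Talagrand functional for the Young function $z^2$. Note that $\mathcal M(X)\ge G$ and $\Phi(\lambda)\le\mathcal M(X)\sqrt{\lambda(X)}$.

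An online algorithm sees only the weight that has already arrived. The next lemma shows that this loses only a constant. Put $r_k=8^{-k}G$. For weights $\lambda_t\ge0$, let $m_t=\sum_{s\le t}\lambda_s\delta_{x_s}$ and $\lambda=m_T$. Define
$$S=\sum_{t:\lambda_t>0}\lambda_t\sum_{k\ge0}\frac{r_k}{\sqrt{m_t(B(x_t,r_k))}},\qquad N=\sum_{k\ge0}\sum_{j\in\mathbb Z}r_k2^jN_{k,j}.$$
Here $N_{k,j}$ is the largest size of a $5r_k$-separated set of points $v\in X$ with $\lambda(B(v,r_k))\ge4^j$.

**Lemma 2** (Online, Offline and Packing Forms). *There are $5r_k$-separated sets $Z_k\subseteq\operatorname{supp}\lambda$ such that $P:=\sum_{k\ge0} r_k\sum_{v\in Z_k}\sqrt{\lambda(B(v,r_k))}$ satisfies*
$$\Phi(\lambda)\lesssim S\lesssim P\le N\lesssim\Phi(\lambda).$$

### 3.2 DP-Hub Algorithm

DP-Hub resembles a cover tree (Beygelzimer et al., 2006) with a second index. It keeps a list $H(k,b)$ of anchors, called *hubs*, for every scale $k\ge0$ and *capacity* $b\in\{2^j:j\in\mathbb Z\}$. It uses two subroutines.

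- $\mathrm{Snap}(y,k,b)$ returns the oldest member of $H(k,b)$ within distance $5r_k$ of $y$. If there is none, it appends $y$ and returns it.
- $\mathrm{Measure}(x,y,v)$ returns $\frac1n\sum_i\mathrm{clip}(\nabla f_i(x)-\nabla f_i(y),\Delta(x,y))+\mathcal N(0,vI)$ and charges $2\Delta(x,y)^2/(n^2v)$. If the total charge would exceed $\rho$, the algorithm halts instead.

**Algorithm 1** DP-Hub

```
1:  Input: G, L, noise level σ, budget ρ.  Set τ² = σ²/261.
2:  Initialize: the measure m = 0 and empty lists H(k,b)
3:  for t = 1, 2, ... do
4:      Receive x_t and set K = ⌈log_8 t⌉
5:      Add to m the least mass λ_t ≥ 0 at x_t such that
            Σ_{k=0..K} r_k / √m(B(x_t, r_k)) ≤ 1
6:      b_K ← largest capacity with b_K² ≤ m(B(x_t, r_K))
7:      h_K ← Snap(x_t, K, b_K);  g ← Measure(x_t, h_K, τ²)
8:      for k = K down to 1 do
9:          b_{k-1} ← 16 b_k if m(B(h_k, r_{k-1})) ≥ (16 b_k)², else b_k
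10:         h_{k-1} ← Snap(h_k, k-1, b_{k-1})
11:         g ← g + Measure(h_k, h_{k-1}, τ² r_k/b_k)   {key (h_k, k, b_k, b_{k-1})}
12:     end for
13:     Output g + Measure(h_0, o, τ² r_0/b_0)           {key (h_0, 0, b_0)}
14: end for
```

A measurement in Line 11 or 13 is made and charged only when its key first occurs. Later rounds reuse the stored value. The key determines both endpoints, because Snap gives the same answer whenever its arguments repeat. Masses and hubs depend only on the query points, and no per-sample state is stored.

### 3.3 Accuracy Analysis

Reusing measurements lets an adaptive optimizer correlate its queries with old noise. The paths in Algorithm 1 are short enough that this has little effect. Proofs for this subsection and the next are in Appendix B.

**Theorem 1** (Accuracy). *Suppose Assumption 2.1 holds. In round $t$, DP-Hub makes at most $\lceil\log_8t\rceil+2$ measurements. On a fixed sequence, each answer is unbiased with variance at most $\sigma^2$ per coordinate. For adaptive queries, with probability at least $1-\beta$, all answers in the first $T$ rounds satisfy*
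$$\|\tilde g_t-\nabla f(x_t)\|\le\sigma\Big(\sqrt d+O(\log 2T)+\sqrt{2\ln(1/\beta)}\Big).$$

### 3.4 Privacy Analysis

**Theorem 2** (Budget). *For arbitrary losses and adaptive queries, DP-Hub is $\rho$-zCDP. For a universal constant $c_0$, the total charge needed for the first $t$ rounds is at most*
$$c_0\,\mathcal M(X_t)^2/(n\sigma)^2 .$$
*In particular, on every fixed sequence of distinct points, DP-Hub with sufficient budget is an online scheme of price $O(\mathcal M(X))$.*

If $\mathcal M(X)\le\bar M$, the choice $\sigma=\bar M\sqrt{c_0/\rho}/n$ therefore never causes a halt, however many queries are made.

### 3.5 Optimality Analysis

Proofs for this subsection are in Appendix C.

**Theorem 3** (Trees in Hindsight). *Every tree scheme for $X$ has price at least $\mathcal M(X)/16$.*

Thus, at every time, DP-Hub has spent at most a constant times the budget of the best tree scheme with variance $\sigma^2$ for the points seen so far.

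General schemes may average over many paths or clip higher-order differences. In the worst order, this does not help.

**Theorem 4** (All Online Schemes). *Every finite set $X$ has an ordering for which every online scheme has price $\gtrsim\mathcal M(X)$. This holds even for schemes designed with knowledge of the ordering.*

The graph of DP-Hub's measurements contains a tree of no larger price: take shortest paths to $o$, with variances as lengths. Hence, for every finite $X$,
$$\max_{\text{orderings}}\ \inf_{\text{online schemes}}\text{price}\ \asymp\ \inf_{\text{tree schemes}}\text{price}\ \asymp\ \mathcal M(X).$$

## 4 BEYOND COUPLED CLIPPING: COMPARISON WITH ALL UNBIASED MECHANISMS

We now allow any mechanism that knows $X$ in advance, has full access to the losses, and is unbiased under Assumption 2.1. This includes factorization mechanisms. The proof is in Appendix D.

**Theorem 5** (Value of Foresight). *(a) Let $d\ge2T$ and $\rho\le1$. For every unbiased $\rho$-zCDP mechanism, there are a dataset satisfying Assumption 2.1 and an index $t$ with*
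$$\big(\mathbb E\|\tilde g_t-\nabla f(x_t)\|^2\big)^{1/2}\gtrsim\frac{\mathcal M(X)}{\sqrt{\log 2T}}\cdot\frac{\sqrt{d/\rho}}{n}.$$

*(b) Let $X$ be a planar $q\times q$ grid with spacing $G/(Lq)$, where $T=q^2\ge4$. Then $\mathcal M(X)\gtrsim G\log T$, while some offline scheme has price $O(G\sqrt{\log T})$.*

By (1) and part (a), DP-Hub is within $O(\sqrt{\log T})$ of every unbiased mechanism. By part (b) and Theorem 4, no online scheme has a better worst-case ratio.

## 5 WORKED EXAMPLES

We report exact orders of growth in place of experiments. Let $\mathsf N(r)$ be the least number of cells of diameter at most $r$ that partition $X$. A cell $Q$ contributes at most $\sqrt{\lambda(Q)}$ to the integrand of $\Phi(\lambda)$. By Cauchy–Schwarz,
$$\mathcal M(X)\le\int_0^G\sqrt{\mathsf N(r)}\,dr. \tag{3}$$

Table 1: Price on three sets of $T$ points. Clipping each gradient separately has price $G\sqrt T$.

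| Query set | DP-Hub | For comparison |
|---|---|---|
| Path of length $\ell$ | $O(G+\sqrt{GL\ell})$ | no dependence on $T$ |
| Diffusive path | $O(G\log T)$ | epoch schemes: $\Omega(GT^{1/4})$ |
| Multiscale star | $O(G\sqrt{\log T})$ | integral in (3): $\Omega(G\log T)$ |

**Paths.** Here $\mathsf N(r)\le1+L\ell/r$, and (3) applies.

**Diffusive paths.** Let $\Delta(x_s,x_t)=G\sqrt{|s-t|/T}$, as for a walk with orthogonal steps. Then $\mathsf N(r)\le\min\{T,2G^2/r^2\}$, and (3) applies.

Now split time into epochs, each with one anchor measured against $o$. Attach the other points as a star, as in DP-C4$^+$, or as a chain. With $\mathsf V\le1$, an epoch of $p$ points costs at least
$$G^2\big(1+(p-1)^2/(2T)\big)\ge G^2p/(2\sqrt T).$$
Every refresh schedule therefore has cost at least $G^2\sqrt T/2$.

**Multiscale stars.** Take the origin and, for each $1\le k\le K$, a further $4^k$ points of norm $2^{-k}G/L$, all mutually orthogonal. Anchoring everything at the origin with unit variances gives price $G\sqrt{2(K+1)}$. Theorems 2 and 3 transfer this order to DP-Hub. On the other hand, each of the $K$ scales contributes $\gtrsim G$ to (3). Covering numbers alone would thus lose an unbounded factor.

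## 6 CONCLUSION

The price of online coupled clipping is a majorizing-measure functional of the visited set, and DP-Hub attains it without knowing the trajectory. Our constants are large and unoptimized, and we do not treat subsampling. It remains open whether an online mechanism outside Definition 2 can remove the factor $\sqrt{\log T}$ in Theorem 5.

## REFERENCES

M. Abadi et al. Deep learning with differential privacy. *CCS*, 2016.

Anonymous. DP-C4: Eliminating solution bias in differentially private optimization via coupled clipping with adaptive thresholds. Manuscript under review.

R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.

H. Asi, V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*, 2021.

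D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 2018.

W. Bednorz. A theorem on majorizing measures. *Ann. Probab.*, 2006.

A. Beygelzimer, S. Kakade, and J. Langford. Cover trees for nearest neighbor. *ICML*, 2006.

S. Borst, D. Dadush, N. Olver, and M. Sinha. Majorizing measures for the optimizer. *ITCS*, 2021.

M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

A. Chandra, P. Raghavan, W. Ruzzo, R. Smolensky, and P. Tiwari. The electrical resistance of a graph captures its commute and cover times. *STOC*, 1989.

M. Christ. A $T(b)$ theorem with remarks on analytic capacity and the Cauchy integral. *Colloq. Math.*, 1990.

V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.

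X. Fernique. Régularité des trajectoires des fonctions aléatoires gaussiennes. *Lecture Notes in Math.* 480, 1975.

A. Ganesh, D. Liu, S. Oh, and A. Thakurta. Private (stochastic) non-convex optimization revisited: Second-order stationary points and excess risks. *NeurIPS*, 2023.

A. Gupta, R. Ravi, K. Talwar, and S. W. Umboh. LAST but not least: Online spanners for buy-at-bulk. *SODA*, 2017.

M. Imase and B. Waxman. Dynamic Steiner tree problem. *SIAM J. Discrete Math.*, 1991.

T. Murata and T. Suzuki. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. *ICML*, 2023.

C. Nash-Williams. Random walk and electric currents in networks. *Proc. Cambridge Philos. Soc.*, 1959.

A. Nikolov and H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850, 2023.

A. Nikolov and H. Tang. Private online release of adaptive linear queries. arXiv:2611.05602, 2026.

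A. Nikolov, H. Tang, and J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358, 2026.

M. Talagrand. Sample boundedness of stochastic processes under increment conditions. *Ann. Probab.*, 1990.

Q. Xia. Optimal paths related to transport problems. *Commun. Contemp. Math.*, 2003.

## A PROOFS OF THE LEMMAS

### A.1 Proof of Lemma 1

Let $g$ take values in a Euclidean space, vanish at $o$, and be $\Lambda$-Lipschitz on $\{x_s:a_s\neq0\}\cup\{o\}$. Taking inner products with unit vectors gives
$$\Big\|\sum_sa_sg(x_s)\Big\|\le\Lambda\|a\|_*. \tag{4}$$
The choice $g=\nabla f_i$ proves the first claim. For the second, let $h$ attain $\|a\|_*$, let $\omega$ be a unit normal of the hyperplane, and apply the next lemma to $v_s=h(x_s)\omega$. The lemma uses the envelope method for $C^{1,1}$ extension (cf. Azagra et al., 2018).

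**Lemma 3.** *Let the vectors $v_s$ be orthogonal to all differences $x_t-x_{t'}$. Suppose $\|v_s\|\le G$ and $\|v_s-v_t\|\le L\|x_s-x_t\|$. Then some loss $F$ satisfying Assumption 2.1 has $\nabla F(x_s)=v_s$ for all $s$.*

*Proof.* Rescale so that $L=1$. Let $H(z)=\|z\|^2/2$ for $\|z\|\le G$, and $H(z)=G\|z\|-G^2/2$ otherwise. Put
$$U_s(z)=H(z-x_s+v_s)-\tfrac12\|v_s\|^2,\qquad W_s(z)=\tfrac12\|v_s\|^2-H(z-x_s-v_s).$$
Both have value $0$ and gradient $v_s$ at $x_s$. Let $\kappa^2=(\|v_s\|^2+\|v_t\|^2)/2\le G^2$. Since $H$ is even and convex,
$$U_s(z)-W_t(z)\ge2H\big(\tfrac12(x_t-x_s+v_s+v_t)\big)-\kappa^2 .$$
By orthogonality, the argument of $H$ has squared norm at least $(\|v_s-v_t\|^2+\|v_s+v_t\|^2)/4=\kappa^2$. Hence $W_t\le U:=\min_sU_s$.

Let $F$ be the supremum of all functions $F'\le U$ for which $F'+\|\cdot\|^2/2$ is convex. Then $F$ belongs to this family, and $W_s\le F\le U_s$. The function $U$ is $G$-Lipschitz and satisfies $U(z+y)+U(z-y)\le2U(z)+\|y\|^2$. For each $y$, the family therefore also contains
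$$F(\cdot+y)-G\|y\|\qquad\text{and}\qquad\tfrac12\big(F(\cdot+y)+F(\cdot-y)-\|y\|^2\big).$$
Both are thus at most $F$. So $F$ is $G$-Lipschitz and $\|\cdot\|^2/2\pm F$ are both convex, which means that $F$ has a 1-Lipschitz gradient. The bounds $W_s\le F\le U_s$ force $\nabla F(x_s)=v_s$. ∎

### A.2 Proof of Lemma 2

**Step 1: $\Phi\le7S$.** The integral in (2) over $[r_{k+1},r_k]$ is at most $7r_{k+1}/\sqrt{\lambda(B(x,r_{k+1}))}$, and $m_t\le\lambda$.

**Step 2: $S\lesssim P$.** Fix $k$ and write $\beta_v=\lambda(B(v,r_k))$. Repeatedly choose a remaining point $v\in\operatorname{supp}\lambda$ with the largest $\beta_v$, and put it in $Z_k$. Remove the cell $Q_v$ of remaining points within $5r_k$ of $v$. Then $Z_k$ is $5r_k$-separated.

Let $S_k$ and $P_k$ be the scale-$k$ terms of $S$ and $P$. For $x_t\in Q_v$, we have $m_t(B(x_t,r_k))\le\beta_v$. Therefore
$$S_k\ge r_k\sum_v\lambda(Q_v)/\sqrt{\beta_v}.$$

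For $k\ge2$, each cell has diameter at most $10r_k\le r_{k-2}$. So $B(x_t,r_{k-2})$ contains the cell of $x_t$. Apply the inequality $\sum_tz_t/\sqrt{z_1+\dots+z_t}\le2\sqrt{\sum_tz_t}$ within each cell, and then Cauchy–Schwarz:
$$S_{k-2}\le2r_{k-2}\sum_v\sqrt{\lambda(Q_v)}\le128\sqrt{S_kP_k}.$$
Summing over $k\ge2$ gives $S\le128\sqrt{SP}$. Since $S$ is finite, $S\le2^{14}P$.

**Step 3: $P\le N$.** This follows from $\sqrt\beta\le\sum_{j:4^j\le\beta}2^j$.

**Step 4: $N\lesssim\Phi$.** As in Bednorz (2006), we use radii of prescribed mass:
$$s_j(x)=\min\big\{G,\ \inf\{r\ge0:\lambda(B(x,r))\ge4^j\}\big\}.$$
Each $s_j$ is 1-Lipschitz. The sequence $s_j(x)$ is nondecreasing and equals $G$ for large $j$. Since $\sum_{j:4^j>\beta}2^{-j}$ lies between $\beta^{-1/2}$ and $2\beta^{-1/2}$,
$$\Phi(\lambda)\le\sum_x\lambda(x)\sum_j2^{-j}s_j(x)\le2\Phi(\lambda). \tag{5}$$

Fix $k\ge1$ and a set attaining $N_{k,j}$. Each of its points $v$ has $s_j(v)\le r_k$. Put $\delta_i=2^{-i/2}r_k/4$, so that $\sum_{i\ge0}\delta_i<r_k$. Since $2r_k<G$, there is a first $i\ge0$ with
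$$s_{j+i+1}(v)\ge s_{j+i}(v)+\delta_i .$$
For this $i$, we have $s_{j+i}(v)<2r_k$. The ball $B(v,s_{j+i}(v))$ thus has mass at least $4^{j+i}$, and these balls are disjoint for different $v$. By the Lipschitz property, every $x$ in the ball has $s_{j+i+1}(x)\ge\delta_i$. Hence
$$N_{k,j}\le\sum_{i\ge0}4^{-(j+i)}\,\lambda\{x:\ r_k\le4\cdot2^{i/2}s_{j+i+1}(x)\}.$$
Multiply by $r_k2^j$ and sum, using $\sum_{k:r_k\le z}r_k\le8z/7$. With $l=j+i+1$, this gives
$$\sum_{k\ge1}\sum_jr_k2^jN_{k,j}\le\frac{64}7\sum_{i\ge0}2^{-i/2}\sum_x\lambda(x)\sum_l2^{-l}s_l(x)\lesssim\Phi(\lambda).$$
Finally, $X$ has diameter at most $2G$, so $N_{0,j}\le1$. The terms with $k=0$ sum to at most $2G\sqrt{\lambda(X)}\le2\Phi(\lambda)$. ∎

## B PROOFS OF ACCURACY AND PRIVACY ANALYSIS

### B.1 Proof of Theorem 1

Round $t$ uses $K+2$ distinct measurements. Their clips are inactive, and their noiseless parts telescope to $\nabla f(x_t)$.

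**Variance.** Put $v_k=r_k/b_k$ and $q_k=r_k/\sqrt{m_t(B(x_t,r_k))}$. Line 5 gives $\sum_{k\le K}q_k\le1$, and Line 6 gives $v_K\le2q_K$. Moreover,
$$\Delta(x_t,h_k)\le5\sum_{i\ge k}r_i<7r_k,\qquad\text{so}\qquad B(x_t,r_k)\subseteq B(h_k,r_{k-1}).$$
If Line 9 raises the capacity, then $v_{k-1}=v_k/2$. Otherwise $m_t(B(x_t,r_k))<(16b_k)^2$, so $v_{k-1}=8r_k/b_k\le128q_k$. Therefore $\sum_kv_k\le130+\frac12\sum_kv_k$. The variances used in round $t$ sum to $\tau^2(1+\sum_kv_k)\le261\tau^2=\sigma^2$. This proves the claim for fixed sequences.

**Adaptive queries.** Number the measurements in order of creation. The noise of measurement $\ell$ is $\sigma_\ell\xi_\ell$, where $\sigma_\ell$ is determined before the standard Gaussian $\xi_\ell$ is drawn. Set $\sigma_\ell=0$ if the measurement is never made.

For a fixed index set $J$, let $M_J$ be the sum of these noises over $J$, stopped before its accumulated variance would exceed $\sigma^2$. Add fresh Gaussian noise to bring the accumulated variance to exactly $\sigma^2$, and call the result $M'$.

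For partial sums $M$ with accumulated variance $V$, the process $\exp(\mathrm i\langle z,M\rangle+V\|z\|^2/2)$ is a bounded martingale. So $M'\sim\mathcal N(0,\sigma^2I)$. Since $M_J$ is a conditional expectation of $M'$, Jensen's inequality and Gaussian concentration give
$$\mathbb Ee^{\eta\|M_J\|}\le\mathbb Ee^{\eta\|M'\|}\le e^{\eta\sigma\sqrt d+\eta^2\sigma^2/2}\qquad(\eta>0).$$
Thus $\Pr[\|M_J\|>\sigma(\sqrt d+z)]\le e^{-z^2/2}$.

By the variance bound, every error equals $M_J$ for some $J\subseteq\{1,\dots,Tp\}$ with $|J|\le p:=\lceil\log_8T\rceil+2$. There are $\exp(O(\log^22T))$ such sets, and a union bound completes the proof. ∎

### B.2 Proof of Theorem 2

**Privacy.** Given the earlier measurements and the optimizer's random coins, each new measurement is a Gaussian mechanism with sensitivity at most $2\Delta(x,y)/n$. Its zCDP parameter is at most its charge. We use fully adaptive composition (Feldman & Zrnic, 2021): if the conditional Rényi bounds are determined by earlier outputs and always sum to at most $\alpha\rho$, then the whole transcript has divergence at most $\alpha\rho$. The halting rule ensures this for every $\alpha$.

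**Total mass.** Fix a time $t$ and apply Lemma 2 to $\lambda=m_t$. Whenever $\lambda_s>0$, the inequality in Line 5 is an equality. Hence
$$\lambda(X_t)\le S\lesssim\Phi(\lambda)\le\mathcal M(X_t)\sqrt{\lambda(X_t)}.$$
It follows that $\lambda(X_t)\lesssim\mathcal M(X_t)^2$, and then $N\lesssim\Phi(\lambda)\lesssim\mathcal M(X_t)^2$.

**Number of hubs.** A point $y$ enters $H(k,b)$ only when $m(B(y,r_k))\ge b^2$. This follows from Line 6, from the test in Line 9, or, if the capacity is unchanged, from $y\in H(k+1,b)$ by induction. Masses never decrease, and Snap keeps $H(k,b)$ $5r_k$-separated. So $|H(k,2^j)|\le N_{k,j}$.

**Cost.** A hub in $H(k,b)$ has at most two keys. Each corresponds to a measurement with threshold at most $40r_k$ and variance $\tau^2r_k/b$. The measurement in Line 7 of round $s$ has threshold at most $5G/s$ and variance $\tau^2$. Therefore
$$\tau^2\,\mathsf C\le3200N+25G^2\sum_{s\ge1}s^{-2}\lesssim\mathcal M(X_t)^2 .$$
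The total charge is $2\mathsf C/n^2$, and $\mathsf V\le\sigma^2$ by Theorem 1. ∎

## C PROOFS OF OPTIMALITY ANALYSIS

### C.1 Proof of Theorem 3

Let $\lambda$ be a probability measure on $X$. Place the mass of $x_t$ at the tree vertex used for $\tilde g_t$. For an edge $e$, let $\Delta_e$ be its length and $\lambda_e$ the mass below it. The sum $\sum_e\lambda_e\sigma_e^2$ is an average of path variances, so it is at most $\mathsf V$. By Cauchy–Schwarz,
$$\sum_e\Delta_e\sqrt{\lambda_e}\le\sqrt{\mathsf C\mathsf V}.$$
The left side is a branched transport cost (Xia, 2003). We show that it is at least $\Phi(\lambda)/16$.

Lay the masses out on $[0,1)$ in depth-first order. This defines a map $\psi:\mathbb R\to X\cup\{o\}$, with $\psi=o$ outside $[0,1)$. The mass below $e$ occupies an interval $I_e$ of length $\lambda_e$. The triangle inequality along the tree gives
$$\Delta(\psi(z),\psi(z+y))\le\sum_e\Delta_e\,|1_{I_e}(z)-1_{I_e}(z+y)|.$$

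Fix $j$ and $z\in[0,1)$. The set of $y$ for which the left side is less than $s_j(\psi(z))$ has length at most $4^j$. Also,
$$\int|1_{I_e}(z)-1_{I_e}(z+y)|\,dz\le2\min\{\lambda_e,|y|\}.$$
Integrating over $z\in[0,1)$ and $|y|\le4^j$ therefore yields
$$\sum_x\lambda(x)s_j(x)\le4\sum_e\Delta_e\min\{\lambda_e,4^j\}.$$
Since $\sum_j2^{-j}\min\{\lambda_e,4^j\}\le4\sqrt{\lambda_e}$, inequality (5) gives $\Phi(\lambda)\le16\sum_e\Delta_e\sqrt{\lambda_e}$. ∎

### C.2 Proof of Theorem 4

We order $X$ so that each ball of a packing, while it is being visited, is far from everything visited before. The points that fill the gaps arrive too late to be used.

Choose a probability measure $\lambda$ with $\Phi(\lambda)\ge\mathcal M(X)/2$, and take the sets $Z_k$ from Lemma 2. Keep finitely many scales whose terms sum to at least $P/2$.

**Step 1: Islands.** For each retained $k$ and each $v\in Z_k$, we build an *island* $I\subseteq X$ of scale $r_I=r_k$. Islands of different scales count as different even if they are equal as sets. With balls taken in $X$, they will satisfy:

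1. $B(v,r_k)\subseteq I\subseteq B(v,2r_k)$.
2. If $I\ne J$ and $r_I\le r_J$, then either $\Delta(I,J)\ge r_I$, or $r_I<r_J$ and $I\subseteq J$.

The construction is in the spirit of dyadic cubes (Christ, 1990) and proceeds from fine to coarse scales. Start with $J=B(v,r_k)$. While some finer island $I\not\subseteq J$ has $\Delta(I,J)<r_I$, add $I$ to $J$. At termination, property 2 holds between $J$ and all finer islands.

An added island $I$ is at distance less than $r_I$ from the original ball or from a previously added island $I'$. In the second case $r_{I'}<r_I$, since otherwise property 2 would give $I\subseteq I'$. Tracing back, we reach the ball through islands of strictly decreasing scale. Each contributes at most $r_I+\operatorname{diam}I\le5r_I$ to the distance, for a total of at most $5r_k/7$. This proves property 1. Since $Z_k$ is $5r_k$-separated, property 2 also holds within scale $k$.

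**Step 2: The ordering.** The parent of an island is the finest island of larger scale that contains it. Islands with no such island are children of a root $X$. By property 2, siblings $I,J$ with $r_I\le r_J$ satisfy $\Delta(I,J)\ge r_I$.

List the points recursively from the root. Within a node, first list its children in order of decreasing scale, and then list its remaining points. Every island becomes an interval of the ordering, and
$$\text{every point listed before the interval of }I\text{ is at distance at least }r_I\text{ from }I. \tag{6}$$
Indeed, such a point lies in an earlier sibling, whose scale is at least $r_I$, or it precedes the parent, in which case induction applies. Write $x_1,\dots,x_T$ for this ordering and $\lambda_t=\lambda(x_t)$.

**Step 3: Test functions.** Define
$$\phi_t=\sum_{I\ni x_t}\frac{r_I}{\sqrt{\lambda(I)}}\,1_I,\qquad g^{s}(x)=\big(\sqrt{\lambda_t}\,\phi_t(x)\big)_{t\ge s}.$$
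We claim that $g^s$ is 3-Lipschitz on $X_s\cup\{o\}$. Write
$$g^s(x)=\sum_{I\ni x}r_Iu_I,\qquad u_I=\Big(1_I(x_t)\sqrt{\lambda_t/\lambda(I)}\Big)_{t\ge s},\qquad\|u_I\|\le1 .$$
A point lies in at most one island of each scale. So $\|g^s(x)\|\le8G/7$, which handles pairs involving $o$.

Now let $x,y\in X_s$. Suppose that $I$ contains $x$ but not $y$, and that $u_I\ne0$. Then $I$ contains some $x_t$ with $t\ge s$, so $y$ precedes the interval of $I$. By (6), $r_I\le\Delta(x,y)$. The same holds with $x$ and $y$ exchanged. Summing two geometric series gives $\|g^s(x)-g^s(y)\|\le\frac{16}7\Delta(x,y)$.

**Step 4: Conclusion.** Take any online scheme, and let $s_\ell$ be the largest index in the support of $a_\ell$. Write $\langle a,\phi\rangle=\sum_sa_s\phi(x_s)$. Since $e_t=\sum_{\ell:s_\ell\le t}\theta_{t\ell}a_\ell$, Cauchy–Schwarz gives
$$\phi_t(x_t)^2\le\mathsf V\sum_{\ell:s_\ell\le t}\langle a_\ell,\phi_t\rangle^2/\sigma_\ell^2 .$$
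Average with weights $\lambda_t$, and apply (4) with Step 3:
$$\sum_t\lambda_t\phi_t(x_t)^2\le\mathsf V\sum_\ell\frac{\|\sum_sa_{\ell s}\,g^{s_\ell}(x_s)\|^2}{\sigma_\ell^2}\le9\,\mathsf C\mathsf V .$$
By Jensen's inequality, property 1 and Lemma 2,
$$3\sqrt{\mathsf C\mathsf V}\ge\sum_t\lambda_t\phi_t(x_t)=\sum_Ir_I\sqrt{\lambda(I)}\ge P/2\gtrsim\mathcal M(X).\qquad∎$$

## D PROOF OF THEOREM 5

Put weights $w_e\ge0$ on the pairs of $X\cup\{o\}$. Let $a_e\in\mathbb R^T$ be the signed incidence vector of $e$, with the coordinate of $o$ deleted. Set
$$\mathcal L=\sum_ew_ea_ea_e^\top,\qquad R_t=(\mathcal L^{-1})_{tt},\qquad\Gamma^2=\min_w\Big(\sum_ew_e\Delta_e^2\Big)\max_tR_t ,$$
where the minimum is over connected networks. Here $R_t$ is the effective resistance between $x_t$ and $o$. Every function $\phi$ that vanishes at $o$ satisfies $\phi(x_t)^2\le R_t\,\phi^\top\mathcal L\phi$. Taking $\phi=G$ on $X$ shows that $\Gamma\ge G$.

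**Step 1: Unbiased mechanisms pay $\Gamma$.** This step specializes the Hammersley–Chapman–Robbins argument of Nikolov & Tang (2023).

Normalize an optimal $w$ so that $\sum_ew_e\Delta_e^2=1$. By the optimality condition for a maximum of convex functions, $w$ also minimizes $\sum_t\pi_tR_t$ under this constraint, for some probability vector $\pi$ supported where $R_t=\Gamma^2$. Let $\Pi=\operatorname{diag}(\pi)$. The derivative in $w_e$ is $-\|\Pi^{1/2}\mathcal L^{-1}a_e\|^2$, so first-order optimality gives
$$\|\Pi^{1/2}\mathcal L^{-1}a_e\|^2/\Delta_e^2\le\sum_{e'}w_{e'}\|\Pi^{1/2}\mathcal L^{-1}a_{e'}\|^2=\operatorname{tr}(\Pi\mathcal L^{-1})=\Gamma^2 .$$
Thus $x_t\mapsto z_t:=\Pi^{1/2}\mathcal L^{-1}e_t/\Gamma$, with $o\mapsto0$, is 1-Lipschitz. Also $\sum_t\sqrt{\pi_t}\langle z_t,e_t\rangle=\Gamma$.

Let $E$ be the orthogonal complement of the differences $x_s-x_t$. Then $\dim E\ge d/2\ge T$. For an isometry $O:\mathbb R^T\to E$, Lemma 3 gives a loss $F_O$ with $\nabla F_O(x_t)=Oz_t$. Consider the statistic
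$$Y_O=\sum_t\sqrt{\pi_t}\,\langle\tilde g_t,Oe_t\rangle .$$
Its mean is $0$ on the all-zero dataset and $\Gamma/n$ on the neighboring dataset $(F_O,0,\dots,0)$. The $\chi^2$-divergence between the output laws is at most $e^{2\rho}-1\le7\rho$. By Cauchy–Schwarz, $\Gamma^2/n^2\le7\rho\,\mathbb E_0Y_O^2$, where $\mathbb E_0$ refers to the all-zero dataset. Averaging over a uniformly random $O$ gives
$$\frac{\Gamma^2}{n^2}\le\frac{14\rho}{d}\max_t\mathbb E_0\|\tilde g_t\|^2 .$$

**Step 2: $\mathcal M(X)\lesssim\Gamma\sqrt{\log2T}$.** Rescale $w$ so that $\max_tR_t=1$. Embed $X\cup\{o\}$ isometrically in $\ell_\infty^{T+1}$. Let $\nu$ spread mass $w_e\Delta_e^2$ uniformly on the segment of each pair $e$. Its total mass is $\Gamma^2$.

We first prove a Nash-Williams (1959) type bound. Fix $x\in X$ and put $V_x(r)=\nu(B(x,r))$. Let $J=\int_0^Gr\,dr/V_x(r)$, which is finite because $x$ has an incident edge. Define
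$$\phi(y)=\int_{\min\{G,\|y-x\|_\infty\}}^G\frac{r\,dr}{V_x(r)}.$$
Then $\phi(x)=J$ and $\phi(o)=0$. Cauchy–Schwarz on each segment gives
$$J^2\le\phi^\top\mathcal L\phi\le\int_{(0,G]}\frac{r^2\,dV_x(r)}{V_x(r)^2}=\int_0^G2s\int_{(s,G]}\frac{dV_x}{V_x^2}\,ds\le2J .$$
So $J\le2$. A further application of Cauchy–Schwarz yields
$$\int_{G/T}^G\frac{dr}{\sqrt{V_x(r/3)}}\le\sqrt{18\ln T}.$$

For a probability measure $\lambda$ and $x\in\operatorname{supp}\lambda$, let $A(x)=\sup_{r>0}V_x(r/3)/\lambda(B(x,r))$. The Vitali covering lemma gives $\lambda\{A>s\}\le\Gamma^2/s$, and hence $\sum_x\lambda(x)\sqrt{A(x)}\le2\Gamma$. Radii below $G/T$ contribute at most $G$ to $\Phi(\lambda)$. Therefore
$$\Phi(\lambda)\le G+2\Gamma\sqrt{18\ln T}.$$
Together with Step 1 and $\Gamma\ge G$, this proves (a).

**Step 3: The grid.** For uniform $\lambda$ and $r\ge G/q$, we have $\lambda(B(x,r))\le9r^2/G^2$. So $\mathcal M(X)\ge(G/3)\ln q$.

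Measure every nearest-neighbor difference, and one point against $o$, all with unit variance. The cost is at most $3G^2$. Take as $\theta_t$ the unit electrical flow from $x_t$ to $o$, so that the variance of $\tilde g_t$ is $R_t$. The effective resistance between any two vertices of the $q\times q$ grid is $O(\log q)$ (Chandra et al., 1989). The price is therefore $O(G\sqrt{\log T})$, which proves (b). ∎
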